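# A Proximity-Based Approximation Scheme for Multi-Agent Optimal Coverage Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deployment of $N$ agents in a planar mission space under one assumption on the objective: no event location is worse off when an agent is added or moved closer to it. The joint detection probability has this property for every decreasing sensing law. We give a deterministic quasi-polynomial algorithm that uses at most $(1+\epsilon)N$ agents and attains at least the globally optimal value for $N$ agents. For submodular objectives, this raises the greedy ratio $1-1/e$ to $1-\epsilon$ with no extra agents, whatever the curvature. The result holds in every network that excludes a fixed minor. It also holds for obstacles that block sight, if agents may occupy obstacle corners and few corners lie within sensing range of any site. We then show that quasi-polynomial time is unavoidable. Even for submodular objectives in the obstacle-free plane, some fixed accuracy requires $n^{\Omega(\log n)}$ evaluations on $n$ sites.

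## I. INTRODUCTION

Teams of sensors, vehicles or robots are often judged by a joint objective in which the contribution of each member depends on where all the others are. Such objectives are rarely concave, and a configuration that no small adjustment improves may be far from the best one.

The optimal coverage problem is a standard example. Voronoi and gradient methods [2], [3] stop at local optima. Sun, Cassandras and Meng [1] obtained a global guarantee by proving that the joint detection probability is monotone submodular, so that the greedy algorithm attains the ratio $1-1/e$ [4]. They improved this ratio for weak sensing through the total curvature, and for strong sensing through the elemental curvature. Further curvature measures are compared in [5]. Bounds of this kind hold for general submodular functions, which limits what they can give. For total curvature $c$, the best ratio attainable with polynomially many evaluations is $1-c/e$ [6].

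For the related maximum coverage problem, $1-1/e$ is optimal in general [7], but geometry helps. Local search gives approximation schemes for coverage by disks [8] and for objectives determined by the nearest agent [9], [10]. Separator methods give quasi-polynomial schemes for weighted packing and covering in the plane and in planar graphs [11]–[13]. A recent account is [14]. In these problems, one agent suffices to serve a location. Less is known when many agents contribute. For covering each point by a prescribed, unbounded number of disks, the best ratio we know of is $2+\epsilon$ [15]. In joint detection, a location may depend both on one nearby agent and on a large distant group.

This paper asks how close to the global optimum one can get from planarity and the fact that closer agents are better. We allow every event location its own utility, given by an oracle, and require neither submodularity nor smoothness nor any rate of decay. Theorem 1 shows that an $\epsilon$ fraction of extra agents suffices to match the global optimum in quasi-polynomial time. Submodularity is needed only to remove the extra agents, at the price of a factor $1-\epsilon$.

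A second contribution is a lower bound. Theorem 2 shows that this class has no polynomial-time scheme, even for submodular utilities in the Euclidean plane. The bound is unconditional for oracle access, and holds for explicit utilities under the Exponential Time Hypothesis. The complexity of the problem is thus determined up to the power of the logarithm in the exponent.

Our algorithm follows [11]–[13] in recursing on a guessed separator of the optimum. We construct separators by the flow argument of [16]–[18] and the region growing of [19]. We describe an unknown distribution by a short sequence of multiplicative updates, as in [20], [21]. The lower bound hides a codeword in a submodular function, an idea from [22]. To our knowledge, the new steps in the algorithm are to test each guessed distribution against its own separator, and to carry guarantees about distant agents through the recursion without loss.

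Section II formulates the problem. Section III develops the separators, and Section IV presents the algorithm. Section V proves the lower bound.

## II. OPTIMAL COVERAGE PROBLEM FORMULATION

We first recall the model of [1], with identical agents. The *feasible space* $F$ is a polygon with the interiors of polygonal obstacles removed. An agent at $s$ *sees* $x$ if the segment between them lies in $F$ and has length at most $\delta$. It then detects an event at $x$ with probability $p(\|x-s\|)$, where $p$ is nonincreasing. For an event density $R\ge0$, the objective is

$$H(S)=\int_F R(x)\Big[1-\prod_{s\in S:\ s\text{ sees }x}\big(1-p(\|x-s\|)\big)\Big]dx. \tag{1}$$

We work with a more general problem. Let $G$ be a graph with nonnegative edge lengths and shortest-path distance $d$. A finite set $X$ of *event locations* and a finite indexed set $Y$ of *sites* are placed at its vertices. Several sites may share a vertex. Put $n=\max\{|X|,|Y|\}$.

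For a vertex $z$, let $\prec_z$ order the sites by distance from $z$, with ties broken by index. Each $x\in X$ has a set $V_x\subseteq Y$ of *visible* sites, all at finite distance, and a utility $u_x:2^Y\to\mathbb R$.

**Definition 1:** The utility $u_x$ is *proximal* if it is nondecreasing in $S$, depends only on $S\cap V_x$, and satisfies

$$u_x(S\cup\{s\})\ge u_x(S\cup\{t\})\qquad\text{for } s,t\in V_x\setminus S \text{ with } s\prec_x t .$$

Given proximal utilities and $1\le N\le|Y|$, the problem is

$$H^*=\max_{S\subseteq Y,\ |S|\le N}H(S),\qquad H(S)=\sum_{x\in X}u_x(S). \tag{2}$$

A *ball* of $x$ is a set $B=\{s:s\preceq_x t\}$ with $t\in V_x$. Its visible part is $B^\circ=B\cap V_x$. A ball is always considered together with its center, and there are at most $n^2$ balls. The following fact is proved in the Appendix.

**Lemma 1:** If $|S\cap B^\circ|\ge|T\cap B^\circ|$ for every ball $B$ of $x$, then $u_x(S)\ge u_x(T)$.

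**Definition 2:** An instance has *occlusion at most $\kappa$* if each site has at most $\kappa$ *relays*, each a set of $N$ sites, with the following property. Whenever $B$ is a ball and $s\in B\setminus B^\circ$, some relay of $s$ is contained in $B^\circ$.

If $V_x=Y$ for all $x$, we may take $\kappa=0$. This covers a convex mission space without obstacles. It also covers arbitrary obstacles when sensing decays with the length of the shortest path around them. Blocked sight is handled as follows.

**Proposition 1:** Suppose that $Y\subset F$ includes $N$ sites at each reflex vertex of $F$, and that at most $\kappa$ reflex vertices lie within geodesic distance $\delta$ of any site. Then maximizing (1) is an instance of (2) with $G$ planar and occlusion at most $\kappa$. The size of $X$ is polynomial in $|Y|$ and the number of vertices of $F$.

*Proof:* Group the points of $F$ by the set of sites that see them and by their geodesic order on $Y$. The geodesic distance from a point to a site is its Euclidean distance to a vertex or a site, plus a constant. Hence the groups are unions of cells in an arrangement of polynomially many lines and conics.

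Choose one point $x$ in each group, and let $u_x$ be the integral (1) restricted to that group. Visible sites are ordered by Euclidean distance, so $u_x$ is proximal. Overlaying shortest paths between $X$ and $Y$ gives the planar graph $G$.

Let the relays of $s$ be the sets of $N$ sites at the reflex vertices within geodesic distance $\delta$ of $s$. If $B$ is a ball of $x$ and $s\in B\setminus B^\circ$, then $d(x,s)\le\delta$ and the shortest path from $x$ to $s$ bends. Its first bend is a reflex vertex that sees $x$, is closer to $x$ than $s$ is, and lies within distance $\delta$ of $s$. The sites there belong to $B^\circ$. ∎

Our algorithm receives the orders $\prec_x$, the sets $V_x$, the relays, an oracle for each $u_x$, and an integer $h\ge3$ such that $G$ has no $K_h$ minor. For planar graphs, $h=5$.

**Remark 1:** Relocating a few agents at a time does not suffice, even for joint detection on a tree. Take a star with $4N/3$ leaves, each a site and an event location of unit weight, and put $N$ sites at the center. An agent at a leaf detects only that leaf, with certainty. An agent at the center detects each leaf with probability $2/N$. With $j$ agents at the center and $N-j$ at leaves, the missed weight is $(N/3+j)(1-2/N)^j$. Every $0<j<N/6$ is worse than $j=0$, yet $j=N$ covers over 15% more.

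## III. SEPARATOR THEORY APPLIED TO THE OPTIMAL COVERAGE PROBLEM

We first separate a known fractional deployment, and then an unknown one. Assume that $1/\epsilon$ is a positive integer, and set

$$\ell=\lceil\ln 2n\rceil,\qquad \beta=\frac1{4h^2},\qquad D=\frac{8\ell}{\beta},\qquad \zeta=\frac{\epsilon}{20D},$$

$$\gamma=\Big(\frac{\beta\zeta}{D}\Big)^2,\qquad \theta=\frac{\zeta\gamma}{4(\kappa+1)},\qquad \eta=\frac{\epsilon\theta}{56\,\ell D^2}.$$

The reciprocals of $\beta,\zeta,\gamma,\theta,\eta$ are integers bounded by a polynomial in $\ell,h,\kappa,1/\epsilon$. Also $\eta\le\zeta\gamma/4$ and $\zeta\le\beta/160$. For a vector $\mu$ indexed by sites, $\mu(T)$ denotes $\sum_{s\in T}\mu_s$.

### A. Separating a Known Deployment

**Lemma 2:** Let $\mu$ be a rational vector on $Y$ with $0\le\mu_s\le\gamma$ and $\mu(Y)\le1$. Call a ball *light* if $\mu(B)\le\gamma$. A deterministic polynomial-time algorithm finds a partition $Y=Z\cup A^1\cup A^2$ such that

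$$\mu(Z)\le\zeta,\qquad \mu(A^1),\ \mu(A^2)\le1-\beta/4,$$

and no light ball meets both $A^1$ and $A^2$.

*Proof:* Let $\Gamma$ be the graph on $Y$ in which two sites are adjacent if a light ball contains both. Fix one such witness ball for each edge. Put $\Lambda=D/\zeta$.

Consider flows $f_\pi\ge0$ on the paths $\pi$ of $\Gamma$, including one-vertex paths. We allow flow at most $\mu_s\mu_t$ from $s$ to $t$, and at most $\Lambda\mu_s$ in total on the paths containing $s$.

*Step 1: The maximum total flow is at most $1-\beta$.* Suppose that a flow $f$ exceeds this value. Let $J$ be $K_h$ with each edge replaced by a path of three edges, oriented arbitrarily. It has fewer than $3/(8\beta)$ edges.

Independently assign to each vertex of $J$ the site $s$ with probability $\mu_s$, and no site with the remaining probability. If the ends of an edge receive $s$ and $t$, independently assign to that edge the $s$–$t$ path $\pi$ with probability $f_\pi/(\mu_s\mu_t)$. Each edge of $J$ thus receives $\pi$ with probability $f_\pi$. Edges with no common end receive independent paths.

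One-vertex paths carry flow at most $\sum_s\mu_s^2\le\gamma$. Hence an edge of $J$ fails to receive a path with at least two vertices with probability less than $\beta+\gamma\le2\beta$.

Let $U(\pi)$ be the union of the witness balls along $\pi$, and let $|\pi|$ be the number of vertices of $\pi$. For the paths $\pi,\pi'$ of two edges with no common end,

$$\Pr[\pi'\text{ meets }U(\pi)]\le\sum_\pi f_\pi\,\Lambda\,\mu(U(\pi))\le\Lambda\gamma\sum_\pi f_\pi|\pi|\le\Lambda^2\gamma=\beta^2 .$$

Since $3/4+9/64<1$, some outcome has no failure and no such meeting. Fix this outcome.

Draw each chosen path in $G$ by replacing each of its edges with shortest paths from the center of the witness ball to the two ends. Each drawing is connected. We claim that edges of $J$ with no common end have disjoint drawings.

Otherwise, a vertex $z$ lies on a shortest path from $x$ to $s$ in the drawing of $\pi$, and on one from $x'$ to $s'$ in the drawing of $\pi'$. By symmetry, assume $s'\preceq_z s$. Then

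$$d(x,s')\le d(x,z)+d(z,s')\le d(x,z)+d(z,s)=d(x,s).$$

If equality holds throughout, the index of $s'$ is at most that of $s$. In either case $s'\preceq_x s$, so $s'\in U(\pi)$. This contradicts our choice of outcome.

For each of the $h$ original vertices of $J$, take the union of the drawings of its incident edges. These $h$ sets are connected and pairwise disjoint. The drawing of each middle edge joins the two corresponding sets, and it avoids the other sets and the other middle drawings. This gives a $K_h$ minor of $G$, a contradiction.

*Step 2: Rounding the dual.* For $\omega\in\mathbb R_{\ge0}^Y$, let $d_\omega(s,t)$ be the least total vertex weight of an $s$–$t$ path in $\Gamma$, including its ends. By Step 1 and linear programming duality, some $\omega$ satisfies

$$\Lambda\sum_s\mu_s\omega_s+\sum_{s,t}\mu_s\mu_t\,\big(1-d_\omega(s,t)\big)_+\le1-\beta. \tag{3}$$

It can be found in polynomial time, since shortest-path computations separate the dual constraints.

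Repeat the following until $\Gamma$ is empty. Take the first remaining vertex, and let $a(s)$ be the $\omega$-distance from it to $s$ in the remaining graph. Define

$$I(\rho)=\{s:a(s)\le\rho\},\qquad \partial(\rho)=\{s:a(s)-\omega_s\le\rho<a(s)\}.$$

The set $I(\rho)\cup\partial(\rho)$ contains the starting vertex and all remaining neighbors of $I(\rho)$. Moreover, by (3),

$$\operatorname{vol}(\rho):=\frac1{\Lambda n}+\int_0^\rho\mu(\partial(r))\,dr\ \le\ \frac1{\Lambda n}+\sum_{s\in I(\rho)\cup\partial(\rho)}\mu_s\omega_s\ \le\ \frac2\Lambda .$$

Thus $\ln\operatorname{vol}$ increases by at most $\ell$ on $[0,\beta/4]$, and some $\rho$ in this interval satisfies

$$\mu(\partial(\rho))\le\frac{4\ell}{\beta}\Big(\frac1{\Lambda n}+\sum_{s\in I(\rho)\cup\partial(\rho)}\mu_s\omega_s\Big).$$

The two sets change at only $2n$ values of $\rho$, so such a value can be found by inspection. Add $\partial(\rho)$ to $Z$, declare $I(\rho)$ a piece, and delete both.

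Summing over at most $n$ repetitions gives $\mu(Z)\le8\ell/(\beta\Lambda)=\zeta$. Distinct pieces are nonadjacent. A light ball is a clique of $\Gamma$, so it meets at most one piece.

Any $s,t$ in a piece $I$ have $d_\omega(s,t)\le\beta/2$. By (3), $\mu(I)^2(1-\beta/2)\le1-\beta$, and hence $\mu(I)\le1-\beta/4$. If some piece has mass at least $\beta/4$, let it be $A^1$. Otherwise, add pieces to $A^1$ until its mass reaches $\beta/4$ or none is left. The remaining pieces form $A^2$. ∎

### B. Separating an Unknown Deployment

Fix $Q\subseteq Y$, an integer $m$ with $1/\gamma<m\le|Q|$, and a family $\mathcal T$ of subsets of $Y$. A rational probability vector $q$ on $Q$ determines a *split* $(C,y,Z,A^1,A^2)$ as follows:

- $C=\{s\in Q:mq_s>1-\zeta\}$. These sites will be occupied outright.
- $y_s=mq_s$ for $s\in Q\setminus C$, and $y_s=0$ elsewhere on $Y$.
- $Z,A^1,A^2$ are the intersections with $Q\setminus C$ of the sets that Lemma 2 returns for $\mu=y/m$.

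The separator computed from $q$ may be poor for the unknown deployment. In that case, it identifies a set on which $q$ is wrong, and we use that set to correct $q$.

**Lemma 3:** One can list at most $(2|\mathcal T|+9)^{2\ell/\eta^2}$ splits with the following property. For every $O'\subseteq Q$ of size $m$, some listed split satisfies

$$\big|\,y(T)-|(O'\cap T)\setminus C|\,\big|\le\eta m\qquad\text{for all }T\in\mathcal T, \tag{4}$$

and the numbers $m_i=|O'\cap(A^i\cup Z)|$ satisfy

$$m_1,m_2\le(1-\beta/8)m,\qquad |C|+m_1+m_2\le(1+5\zeta)m. \tag{5}$$

*Proof:* The *tests* of $q$ are the sets $C,Z,A^1,A^2$ of its split, the sets $(T\cap Q)\setminus C$ for $T\in\mathcal T$, and the complements in $Q$ of all these sets. An update chooses a test $E$ of the current vector, multiplies the entries in $E$ by $1+\eta$, and normalizes. List the splits of all vectors reachable from the uniform vector by at most $2\ell/\eta^2$ updates. Each vector has at most $2|\mathcal T|+8$ tests, which gives the stated count.

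Let $o$ be the uniform distribution on $O'$. The relative entropy $\sum_s o_s\ln(o_s/q_s)$ is always nonnegative and is initially less than $\ell$. If a test has $o(E)>q(E)+\eta$, its update lowers the relative entropy by

$$o(E)\ln(1+\eta)-\ln(1+\eta q(E))\ge\eta\big(o(E)-q(E)\big)-\frac{\eta^2}2>\frac{\eta^2}2 .$$

Therefore some listed $q$ has $|o(E)-q(E)|\le\eta$ for all of its own tests. This proves (4), and also

$$m_i\le(1-\beta/4+\zeta+2\eta)m\le(1-\beta/8)m.$$

Finally, $(1-\zeta)|C|\le mq(C)\le|O'\cap C|+\eta m$ and $|C|\le2m$, so $|C|\le|O'\cap C|+(2\zeta+\eta)m$. Hence

$$|C|+m_1+m_2\le m+|O'\cap Z|+(2\zeta+\eta)m\le(1+5\zeta)m. \qquad ∎$$

## IV. SPLIT-REPAIR ALGORITHM

The algorithm splits sites and event locations recursively. Light balls pass to a subproblem. For every other ball, the algorithm records how many agents it will contain. A final repair step supplies any that are missing.

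### A. Plans and Their Values

**Definition 3:** A *plan* is a rooted binary tree. Each node $v$ has sites $Q_v$, event locations $X_v$, a family $\mathcal T_v$, and a label that includes an integer $0\le m_v\le|Q_v|$. At the root, these are $Y$, $X$, the family of all sets $B^\circ$, and $m_v=N$.

- If $m_v\le1/\gamma$, then $v$ is a leaf. Its label includes a set $C_v\subseteq Q_v$ of size $m_v$, and we put $y_v=0$.
- Otherwise, its label includes a split $(C_v,y_v,Z_v,A_v^1,A_v^2)$ from the list of Lemma 3 for $(Q_v,m_v,\mathcal T_v)$. Its children $v_1,v_2$ have
$$Q_{v_i}=A_v^i\cup Z_v,\qquad \mathcal T_{v_i}=\mathcal T_v\cup\{T\setminus Z_v:T\in\mathcal T_v\}.$$

At an internal node, a ball is *light* if $y_v(B)\le\gamma m_v$, and *heavy* otherwise. A location $x\in X_v$ goes to $v_2$ if one of its light balls meets $A_v^2$, and to $v_1$ otherwise.

Write $\hat y_v(T)=|C_v\cap T|+y_v(T)$. At each internal node, we require (5) for $C_v,m_v,m_{v_1},m_{v_2}$, and also

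$$\hat y_{v_1}(T)+\hat y_{v_2}(T\setminus Z_v)\ge y_v(T)-3\eta m_v\qquad\text{for all }T\in\mathcal T_v. \tag{6}$$

By (5), a plan has at most $D$ levels of internal nodes. Since the balls of one location are nested, Lemma 2 gives

$$B\cap Q_v\subseteq C_v\cup Q_{v_i}\qquad\text{if } x\in X_{v_i}\text{ and }B\text{ is a ball of }x\text{ that is light at }v. \tag{7}$$

Let $\bar C_v$ be the union of the sets $C_w$ over $v$ and its ancestors. Given a ball $B$ of $x$, follow $x$ down the tree. Let $v$ be the first node at which $B$ is heavy, or the leaf if there is none. The *promise* for $B$, made at $v$, is

$$\phi(B)=\begin{cases}|\bar C_v\cap B^\circ| & \text{if $v$ is a leaf},\\[2pt] \min\big\{N,\ |B^\circ|,\ |\bar C_v\cap B^\circ|+\lfloor y_v(B^\circ)+\eta m_v\rfloor\big\} & \text{otherwise}.\end{cases} \tag{8}$$

A set $S$ *keeps* this promise if $|S\cap B^\circ|\ge\phi(B)$.

Among the sets that keep all promises to $x$, there is a worst one. List $V_x$ as $s_1\prec_x s_2\prec_x\cdots$. Let $\phi_i\le i$ be the promise for the ball ending at $s_i$, let $\phi_0=0$, and put

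$$k_j=\max_{i\ge0}\big(\phi_i-(i-j)_+\big).$$

Then $k_0=0$ and $k_j-k_{j-1}\in\{0,1\}$. The set $T_x=\{s_j:k_j>k_{j-1}\}$ contains exactly $k_j\ge\phi_j$ of the first $j$ visible sites. Every set that keeps the promises contains at least $k_j$ of them. The *value* of the plan is $\sum_xu_x(T_x)$.

**Lemma 4:** Some plan has value at least $H^*$.

*Proof:* Let $O$ be an optimal set with $|O|=N$. At every node choose $m_v=|O\cap Q_v|$. At a leaf choose $C_v=O\cap Q_v$. At an internal node choose the split that Lemma 3 gives for $O'=O\cap Q_v$. Then (5) holds.

By (4), every node $w$ satisfies $\hat y_w(T)\ge|O\cap Q_w\cap T|-\eta m_w$ for $T\in\mathcal T_w$. The sets $Q_{v_1}$ and $Q_{v_2}\setminus Z_v$ partition $Q_v\setminus C_v$. Hence the left side of (6) is at least

$$|(O\cap Q_v\cap T)\setminus C_v|-2\eta m_v\ge y_v(T)-3\eta m_v .$$

We therefore have a plan.

Suppose that the promise for $B$ is made at $v$. Applying (7) at the ancestors of $v$ gives $B\subseteq\bar C_v\cup Q_v$, so

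$$|O\cap B^\circ|\le|\bar C_v\cap B^\circ|+|(O\cap Q_v\cap B^\circ)\setminus C_v|.$$

The last term is zero at a leaf. At an internal node it is at most $\lfloor y_v(B^\circ)+\eta m_v\rfloor$, by (4). Since also $|O\cap B^\circ|\le\min\{N,|B^\circ|\}$, we obtain

$$|O\cap B^\circ|\le\phi(B)\le|T_x\cap B^\circ|.$$

Lemma 1 now gives $u_x(T_x)\ge u_x(O)$ for every $x$. ∎

### B. Repairing a Plan

**Lemma 5:** From any plan, one can construct a set of at most $(1+\epsilon)N$ sites that keeps every promise, in time polynomial in $n$ and the size of the plan.

*Proof:* Let $S_v\subseteq Q_v$ be the union of the sets $C_w$ in the subtree of $v$. Let $M_v$ be the sum of $m_w$ over the internal nodes of that subtree. Since $(1+5\zeta)^D\le e^{\epsilon/4}\le1+\epsilon/2$, condition (5) gives

$$|S_{\rm root}|\le(1+\epsilon/2)N,\qquad M_v\le2Dm_v. \tag{9}$$

We claim that

$$|(S_v\setminus C_v)\cap T|\ge y_v(T)-3\eta M_v\qquad\text{for all }T\in\mathcal T_v. \tag{10}$$

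This is trivial at a leaf. At an internal node, the set on the left contains the disjoint sets $S_{v_1}\cap T$ and $S_{v_2}\cap(T\setminus Z_v)$. By induction, their sizes sum to at least

$$\hat y_{v_1}(T)+\hat y_{v_2}(T\setminus Z_v)-3\eta(M_{v_1}+M_{v_2}),$$

and (6) completes the induction.

Start with $S=S_{\rm root}$, which keeps the promises made at leaves. At an internal node $v$, the sets $\bar C_v$ and $S_v\setminus C_v$ are disjoint subsets of $S$. By (8)–(10), each promise made at $v$ is therefore short by at most $7D\eta m_v$ agents.

We repair these promises in rounds. At the start of a round, form a vector $y'$ from $y_v$ as follows. For each site $s$ and each relay of $s$ not contained in $S$, add mass $(y_v)_s$ to one unused site of that relay. Then $y'(Y)\le(\kappa+1)m_v$. We show that every unkept promise made at $v$ satisfies

$$y'(B^\circ\setminus S)\ge\zeta\gamma m_v/4. \tag{11}$$

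Suppose first that $y_v(B^\circ)\ge\gamma m_v/2$. Since the promise is unkept, $|(S\cap B^\circ)\setminus\bar C_v|<y_v(B^\circ)+\eta m_v$. The entries of $y_v$ are at most $1-\zeta$ and vanish on $\bar C_v$. Hence

$$y_v(B^\circ\setminus S)\ge y_v(B^\circ)-(1-\zeta)\big(y_v(B^\circ)+\eta m_v\big)\ge\frac{\zeta\gamma m_v}2-\eta m_v\ge\frac{\zeta\gamma m_v}4 .$$

Otherwise $y_v(B\setminus B^\circ)>\gamma m_v/2$, because $B$ is heavy. Each site of $B\setminus B^\circ$ has a relay inside $B^\circ$. That relay is not contained in $S$, since $|S\cap B^\circ|<\phi(B)\le N$. Thus $y'(B^\circ\setminus S)>\gamma m_v/2$, which proves (11).

By (11) and averaging, in every subfamily of these sets $B^\circ\setminus S$, some site belongs to at least a fraction $\theta$ of the members. Greedy selection therefore meets all of them with at most $2\ell/\theta$ sites, because $n^2e^{-2\ell}<1$. Add these sites to $S$. Every positive shortfall at $v$ decreases by at least one.

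At most $7D\eta m_v$ rounds are needed at $v$. By (9), the number of sites added over all nodes is at most

$$7D\eta\cdot\frac{2\ell}\theta\cdot2DN=\frac{\epsilon N}2. \qquad ∎$$

### C. The Algorithm and Its Guarantee

**Algorithm 1: Split-Repair Algorithm**

1. Find a plan of maximum value by recursion over the labels.
2. Set $S\leftarrow\bigcup_vC_v$.
3. At each internal node, perform the repair rounds of Lemma 5.
4. Return $S$.

**Theorem 1:** Let $G$ have no $K_h$ minor, let the utilities be proximal, and let the occlusion be at most $\kappa$. Algorithm 1 is deterministic, runs in time $\exp\big(\operatorname{poly}(\log n,h,\kappa,1/\epsilon)\big)$, and returns a set $S$ with

$$|S|\le(1+\epsilon)N,\qquad H(S)\ge H^*.$$

If $H$ is also nonnegative and submodular, one obtains within the same time bound a set $S'$ with

$$|S'|\le N,\qquad H(S')\ge(1-\epsilon)H^*.$$

*Proof:* By Lemma 5, $S$ has the stated size and keeps every promise. Lemmas 1 and 4 then give $H(S)\ge\sum_xu_x(T_x)\ge H^*$.

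It remains to implement line 1. The set $T_x$ depends only on the labels along the path that $x$ follows. Given the labels of an internal node and its ancestors, try all pairs of child labels that satisfy (5) and (6). For each pair, optimize the two subtrees separately and add their values. A node with no valid completion receives the value $-\infty$.

Since $|\mathcal T_v|\le2^Dn^2$, a node has at most

$$\mathcal L=(n+1)\max\Big\{(n+1)^{1/\gamma},\ (2^{D+1}n^2+9)^{2\ell/\eta^2}\Big\}$$

labels. The recursion takes time $\mathcal L^{O(D)}$, which is of the stated form.

If $H$ is nonnegative and submodular, then $\sum_{s\in S}[H(S)-H(S\setminus\{s\})]\le H(S)$. Deleting the agent with the smallest contribution thus retains at least a fraction $1-1/|S|$ of the value. Repeating this until at most $N$ agents remain retains at least a fraction $1/(1+\epsilon)\ge1-\epsilon$. ∎

**Corollary 1:** Under the hypotheses of Proposition 1, with $\kappa$ polylogarithmic in $n$, the joint detection objective (1) can be maximized within any fixed ratio $1-\epsilon$ in quasi-polynomial time. This holds for every event density and every nonincreasing sensing law.

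*Proof:* The objective is submodular by [1, Theorem 1]. Apply Proposition 1 and Theorem 1. ∎

**Remark 2:** The first part of Theorem 1 applies to objectives that are not submodular, such as the probability that at least $k$ agents detect an event. It also holds for the worst-case objective $\min_xu_x(S)$, with sums replaced by minima in the recursion.

**Corollary 2:** Given disks in the plane and points with arbitrary integer demands, the smallest subfamily covering each point as often as it demands can be approximated within $1+\epsilon$ in quasi-polynomial time.

*Proof:* Overlay the segments from the points to the disk centers. Represent a disk of radius $r$ by a site attached to its center with a pendant edge of length $r_{\max}-r$. The graph is planar, and the disks containing $x$ form an initial segment of $\prec_x$. With $V_x=Y$, the indicator that the demand of $x$ is met is therefore proximal. Run Algorithm 1 for every $N$ and keep the smallest feasible output. ∎

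**Remark 3:** The geometric hypotheses cannot simply be dropped, unless NP has quasi-polynomial algorithms. In general graphs, (2) contains maximum coverage, whose threshold is $1-1/e$ [7]. In $\mathbb R^3$, maximum coverage by unit balls is APX-hard [14]. With unbounded occlusion, the problem contains vertex guarding of polygons with holes, which is hard to approximate within a logarithmic factor [23].

## V. COMPLEXITY LOWER BOUND

We now show that the running time in Theorem 1 cannot be made polynomial. The construction uses about $\log n$ groups of agents of geometrically increasing sizes. The position of each group encodes about $\log n$ bits.**Theorem 2:** There is an absolute constant $\epsilon_0>0$ with the following property. Consider instances in the Euclidean plane in which $V_x=Y$ and every $u_x$ is proximal and submodular, with $u_x(\emptyset)=0$. Finding a set $S$ with

$$|S|\le(1+\epsilon_0)N,\qquad H(S)\ge(1-\epsilon_0)H^* \tag{12}$$

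requires $n^{\Omega(\log n)}$ oracle calls, even with success probability $1/2$. If the utilities are given by polynomial-size circuits, no deterministic algorithm finds such a set in time $n^{o(\log n)}$, unless 3-SAT on $\nu$ variables can be solved in time $2^{o(\nu)}$.

*Proof:* Let $L$ be even, let $X=\{1,\dots,2^L\}$, and let $N=L2^L$. For $1\le i\le L$, divide $X$ into consecutive *blocks of level $i$*, each of length $2^i$. Each such block has positions $r\in\{\pm1,\dots,\pm2^L\}$, with $2^{i-1}$ sites at each position. Thus $n=L4^L$.

Let $v_i(x)$ be the block of level $i$ containing $x$. Put $\sigma_i(x)=1$ if $x$ is in the upper half of that block, and $\sigma_i(x)=-1$ otherwise.

*Step 1: Geometry.* We arrange that the sites nearest to $x$ are those of $v_1(x)$, then those of $v_2(x)$, and so on through $v_L(x)$. Within $v_i(x)$, the distance will increase with $\sigma_i(x)r$.

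Put $M=100\cdot4^L$ and $w_x=M^{(L+1)x}$. For position $r$ of a block $v=[a,b]$ of level $i$, define

$$w_v=M^{(L+1)a-i},\qquad \xi=w_v+r,\qquad \upsilon=\big(b+\tfrac12\big)w_v+\tfrac{a+b}2\,r .$$

Let $M'$ be an integer exceeding every $|\upsilon|$. Place this position at $(\xi,\upsilon/M')$, and place $x$ at $(-xw_x/2,\ M'w_x/2)$. The coordinates have polynomially many bits in $n$. Apart from a term depending only on $x$ and an error in $[0,1)$, the squared distance between these points is the integer

$$f=\xi^2+w_x\Big[\big(x-b-\tfrac12\big)w_v+\big(x-\tfrac{a+b}2\big)r\Big].$$

If $a>x$, then $w_v\ge Mw_x$, so the first term dominates and $f>0$. If $a\le x$, then $M\le w_v\le w_x/M$, and $f/(w_xw_v)$ differs from $x-b-\frac12$ by at most $(4+4^L)/M<1/4$. Hence $f<0$ exactly when $x\in v$, and then

$$\tfrac14\le-\frac{f}{w_xw_v}\le2^L .$$

Along $v_1(x),v_2(x),\dots$, the number $w_v$ falls by a factor of at least $M$ at each step. This gives the required order of the blocks. Within a block containing $x$, the derivative $\partial f/\partial r=2\xi+w_x(x-\frac{a+b}2)$ has the sign $\sigma_i(x)$. This gives the required order of the positions.

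*Step 2: Utilities.* For a nonnegative vector $z=(z_r)$ indexed by positions, write $t=\sum_rz_r$ and define

$$\chi(t)=\Big(\frac4{2+t}\Big)^4,\qquad g(z)=-\frac12\sum_{r,r'}\operatorname{sign}(r+r')z_rz_{r'},\qquad E_k(z)=\chi(t)z_kz_{-k},$$

where $1\le k\le2^L$ and $\operatorname{sign}(0)=0$. Note that

$$\sum_kE_k(z)\le\frac{\chi(t)t^2}4=\Big(\frac{8t}{(2+t)^2}\Big)^2\le1. \tag{13}$$

Identify $\{1,\dots,2^L\}$ with the field of that size. Let $\mathcal K$ be a Reed–Solomon code of length $L$ and dimension $L/2$ over this field. It has $2^{L^2/2}$ words and minimum distance $L/2+1$, and fewer than $L/4$ errors can be corrected in polynomial time.

Given vectors $z_1,\dots,z_L$ with totals $t_1,\dots,t_L$, put

$$\bar t=\frac1L\sum_it_i,\qquad \bar E_{\mathbf k}=\frac1L\sum_iE_{k_i}(z_i)\quad\text{for }\mathbf k\in\mathcal K .$$

Call $\mathbf k$ *active* if $\bar E_{\mathbf k}>7/8$. Let $\hat k_i$ maximize $E_k(z_i)$. By (13), $E_{k_i}(z_i)\le1/2$ whenever $k_i\ne\hat k_i$. An active word therefore differs from $\hat{\mathbf k}$ in fewer than $L/4$ places. Thus at most one word is active, and decoding finds it.

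Fix a set $\mathcal K'\subseteq\mathcal K$. With $\Psi(\tau)=(\tau-7/8)_+^3$ and $\varrho(t)=t/(2+t)$, define

$$W_x=\sum_i\sigma_i(x)\chi(t_i)g(z_i)+L\,\chi(\bar t)\sum_{\mathbf k\in\mathcal K'}\Psi(\bar E_{\mathbf k}),$$

$$U_x=W_x+c_1\Big[\sum_i\varrho(t_i)+L\varrho(\bar t)\Big]+3c_2\sum_it_i ,$$

where the integers $c_1,c_2$ are chosen below. Let $u_x(S)$ be the value of $U_x$ when $z_{i,r}$ is $2^{1-i}$ times the number of agents at position $r$ of $v_i(x)$. Then $u_x(\emptyset)=0$.

*Step 3: The utilities are submodular and proximal.* The function $W_x$ is twice continuously differentiable. Inactive words contribute nothing to its first two derivatives.

Both $g$ and $z_kz_{-k}$ have absolute value at most $t^2$, first partial derivatives bounded by $t$, and second partial derivatives bounded by $1$. Hence $\chi g$ and $E_k$ have first partials $O(1)$ and second partials $O((2+t)^{-4})$. Since at most one word is active, the chain rule gives

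$$\frac{\partial W_x}{\partial z_{i,r}}=O(1),\qquad \frac{\partial^2W_x}{\partial z_{i,r}\,\partial z_{j,r'}}=O\Big(\frac{\mathbf 1_{i=j}}{(2+t_i)^4}+\frac1{L(2+\bar t)^4}\Big),$$

with absolute constants. The corresponding second partial of the bracket in $U_x$ equals

$$-\frac{4\cdot\mathbf 1_{i=j}}{(2+t_i)^3}-\frac4{L(2+\bar t)^3}.$$

A sufficiently large absolute constant $c_1$ therefore makes all second partials of $U_x$ nonpositive. This implies that $u_x$ is submodular.

Choose an absolute constant $c_2$ bounding the magnitudes of the first partials of $U_x-3c_2\sum_it_i$. All first partials of $U_x$ then lie in $[2c_2,4c_2]$, so $u_x$ is nondecreasing. The gain per agent, $2^{1-i}\,\partial U_x/\partial z_{i,r}$, is at least as large at any position of level $i$ as at any position of a higher level.

Within level $i$, the only part of $\partial U_x/\partial z_{i,r}$ that depends on $r$ is

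$$\chi(t_i)\sum_{r'}z_{i,r'}\Big[-\sigma_i(x)\operatorname{sign}(r+r')+\tau\,\mathbf 1_{\{r,r'\}=\{k_i,-k_i\}}\Big].$$

Here $\tau=\chi(\bar t)\Psi'(\bar E_{\mathbf k})\in[0,3/4]$ if some $\mathbf k\in\mathcal K'$ is active, and $\tau=0$ otherwise. As $\sigma_i(x)r$ increases, each bracket is first $1$, then $0$ or $\tau$, and then $-1$.

The gain per agent is thus nonincreasing with distance from $x$, at every nonnegative $z$. It is zero at the remaining, more distant sites. Integrating along the transfer of one agent shows that $u_x$ is proximal.

*Step 4: The gap.* In $H=\sum_xu_x$, the terms containing $g$ cancel, since each block has equally many locations of each sign. The average of $t_i$ over all $x$ and $i$ is $2|S|/N$.

Put $\psi(t)=2c_1\varrho(t)+3c_2t$, which is increasing and concave with $\psi(0)=0$. Suppose that $|S|\le(1+\epsilon_0)N$ and that $S$ activates no word of $\mathcal K'$ at any $x$. Jensen's inequality gives

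$$H(S)\le N\psi(2|S|/N)\le(1+\epsilon_0)N\psi(2).$$

If $\mathbf k\in\mathcal K'$, fill positions $k_i$ and $-k_i$ in every block of level $i$. This uses $N$ agents and gives $t_i=2$ and $\bar E_{\mathbf k}=1$ everywhere. Hence

$$H^*\ge N\big(\psi(2)+1/512\big).$$

Choose $\epsilon_0$ so that $(1+\epsilon_0)\psi(2)<(1-\epsilon_0)(\psi(2)+1/512)$. Whenever $\mathcal K'$ is nonempty, every solution of (12) then activates a word of $\mathcal K'$.

*Step 5: Consequences.* Let $\mathcal K'$ consist of one uniformly random word. A query that does not activate this word receives the same answer as for $\mathcal K'=\emptyset$. Fix the random choices of the algorithm and run it with $\mathcal K'=\emptyset$. Its $j$ queries and its output activate at most $j+2^L$ words. Its success probability is therefore at most $(j+2^L)2^{-L^2/2}$. Since $n=L4^L$, the oracle bound follows.

Finally, given a 3-SAT formula on $\nu$ variables, take $L=2\lceil\sqrt\nu\rceil$. Let $\mathcal K'$ contain the words whose first $\nu$ message bits satisfy the formula. Each $u_x$ can be evaluated exactly in polynomial time by decoding and checking one assignment. If the formula is satisfiable, decoding a solution of (12) yields a satisfying assignment. Since $n=2^{O(\sqrt\nu)}$, a running time of $n^{o(\log n)}$ would be $2^{o(\nu)}$. ∎

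## VI. CONCLUSION AND FUTURE WORK

In planar and minor-free mission spaces with limited occlusion, the preference for closer agents is enough to match the global optimum with an arbitrarily small fraction of extra agents. For submodular objectives, including joint detection, the attainable ratio is arbitrarily close to $1$ for weak, strong and intermediate sensing alike. For this class of objectives, quasi-polynomial time is both sufficient and necessary.

Algorithm 1 is centralized, and its exponent is too large for practical use. Theorem 2 concerns the whole class of proximal submodular utilities, so it does not exclude faster schemes for the particular objective (1). Natural next questions are the correct power of $\log n$ in the exponent, and the extension to teams with several types of sensor.

## APPENDIX: PROOF OF LEMMA 1

We may assume that $S,T\subseteq V_x$. List their elements in the order $\prec_x$ as $s_1,s_2,\dots$ and $t_1,t_2,\dots$. Applied to the ball ending at $t_j$, the hypothesis shows that $s_j$ exists and $s_j\preceq_xt_j$.

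Starting from $T$, replace $t_j$ by $s_j$ for $j=1,2,\dots,|T|$. Just before step $j$, the set is $\{s_1,\dots,s_{j-1},t_j,t_{j+1},\dots\}$. It contains $s_j$ only if $s_j=t_j$. By Definition 1, no step lowers $u_x$, and neither does adding the remaining elements of $S$. ∎
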